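\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\jet}{\mathbf{j}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Nonuniform sampling of bandlimited functions through two real filters: a characterization at half the Nyquist rate}
\author{Claude}
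\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papoulis' generalized sampling theorem recovers a bandlimited function of one variable from the outputs of $N$ suitable filters, each sampled uniformly at $1/N$ of the Nyquist rate. For $N=2$ we determine when this gain survives arbitrary nonuniform sampling. The filters are assumed to be real, continuous away from the zero frequency, and jointly bounded above and below on each band. Say that a pair of filters has the Beurling property if, at every bandwidth, all separated sets with lower density above half the Nyquist rate are sets of sampling. We prove that this property holds if and only if the ratio of the two transfer functions is $\pm\nu(\I\omega)$ for $\omega>0$, where $\nu$ is a holomorphic self-map of the upper half-plane. For example, a function and its fractional derivative of order $\alpha>0$ form such a pair exactly when $\alpha\leq 1$.

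The sufficiency extends to $2m$ channels, consisting of both outputs and their first $m-1$ derivatives, provided that these channels are linearly independent. It also gives a sharp maximal gap condition with no separation assumption. For other pairs the whole gain can be lost: sampling a function and its third derivative is unstable on certain separated sets of density arbitrarily close to the full Nyquist rate.
\end{abstract}

\noindent\textbf{AMS:} 42C15, 94A20, 30E05

\section{Introduction}

Suppose that every sensor of an irregular array records several filtered versions of one bandlimited function $f$. A count of the data suggests that with $N$ channels the array can be made $N$ times sparser. Adcock, Gataric and Hansen \cite{AGH} proved gains of this kind for two types of measurement, namely consecutive derivatives and bunches of nearby point values. Both are instances of the multichannel scheme of Papoulis \cite{Papoulis}, and \cite{AGH} ends by asking what sampling density is required when the filters are general and the points are nonuniform.

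Our aim is to decide, for two real filters in one variable, exactly when the count of the data gives the right answer. It does not always do so. The function $(1-\cos x)(1-7\cos x)$ has third derivative $-8\sin x\,(1-7\cos x)$, so the two have three common zeros per period. This is three quarters of the Nyquist rate, although uniform samples of $f$ and $f'''$ at half that rate allow stable recovery. The deciding feature turns out to be the behaviour of the transfer functions at complex frequencies.

\subsection{Nonuniform sampling and derivatives}

For functions with spectrum in $[-\sigma,\sigma]$, a separated set is a set of sampling if its lower density exceeds $\sigma/\pi$, and is not one if its lower density is smaller \cite{Beurling,Landau}. Gr\"ochenig \cite{Grochenig} obtained explicit frame bounds under a sharp condition on the maximal gap, using weights in place of separation.

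When $f,f',\ldots,f^{(N-1)}$ are measured, gap conditions that grow with $N$ are given in \cite{AGH,Selvan}. The sharp density theorem, with threshold $\sigma/(N\pi)$, is recorded and proved by Gr\"ochenig, Romero and St\"ockler \cite[Thm.~1.3]{GRS}. This is the result closest to ours. It rests on the fact that vanishing data are multiple zeros of a single entire function, which can be counted by Jensen's formula. The pair formed by $f$ and its Hilbert transform also reduces to one function, the analytic signal, whose spectrum is half as long. A general filter allows neither reduction.

\subsection{Multichannel sampling}

On a lattice, multichannel sampling is governed by a finite matrix built from the transfer functions at aliased frequencies \cite{Papoulis}. The same method handles periodic nonuniform patterns and shift-invariant spaces \cite{EldarOppenheim,UnserZerubia}. The recent paper \cite{GMS} develops it in several variables, and treats irregular derivative measurements by local Hermite interpolation. We do not know of earlier work which identifies the filters for which the reduced rate suffices on all separated sets.

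\subsection{Main results of the paper}

Throughout, the filters are real, continuous away from the zero frequency and jointly bounded above and below on each band; see Section~\ref{s:pre}. We call $(H_1,H_2)$ a \emph{Pick pair} if $H_2(\omega)/H_1(\omega)=\pm\nu(\I\omega)$ for $\omega>0$, where $\nu$ maps the upper half-plane holomorphically into itself.

Theorem~\ref{t:suff} shows that for a Pick pair every separated set of lower density greater than $\sigma/(2\pi)$ is a set of sampling. The class is infinite-dimensional. It contains the identity paired with a fractional derivative of order at most one, or with any nonzero causal filter whose impulse response is integrable and completely monotone. If $m-1$ derivatives of both outputs are measured as well, and the $2m$ channels are linearly independent, the threshold becomes $\sigma/(2m\pi)$. Corollary~\ref{c:gap} gives the corresponding sharp gap condition with Voronoi weights. The lower frame bounds come from compactness and are not explicit.

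Theorem~\ref{t:char} is the converse for two channels: if the threshold $\sigma/(2\pi)$ is valid for all bandwidths $\sigma$ below some $\sigma_0$, then the filters form a Pick pair on $(0,\sigma_0)$. In particular, a sampling property forces the ratio of two merely continuous transfer functions to be analytic. Proposition~\ref{p:third} shows how severe the failure can be: for $f$ and $f'''$ no density below the Nyquist rate is sufficient.

The sufficiency proof regards the two outputs as a plane curve and bounds its winding number from below. This step adapts the Cauchy index argument of the Routh--Hurwitz theory \cite[Ch.~XV]{Gantmacher}. The bound does not involve the bandwidth, so we may use small corrections of high frequency to turn approximate zeros into exact ones. We combine it with Gaussian sinc approximation \cite{SchmeisserStenger} and Beurling's method of weak limits \cite{Beurling}. For the converse we move periodic sampling points together and find a Pick determinant in the limit. The passage from determinants to analyticity is in the spirit of Loewner's theorem \cite{Donoghue}.

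\section{Preliminaries}\label{s:pre}

We write $\hat f(\omega)=\int_\bbR f(x)\E^{-\I\omega x}\D x$, denote the norm of $\mathrm{L}^2(\bbR)$ by $\|\cdot\|$, and let
\[
\rB_\sigma=\{f\in \mathrm{L}^2(\bbR):\operatorname{supp}\hat f\subseteq[-\sigma,\sigma]\}.
\]
The output $H[f]$ of a filter $H$ is the function with Fourier transform $H\hat f$.

Fix $\sigma_0\in(0,\infty]$. A \emph{real filter bank} is a tuple $H=(H_1,\ldots,H_N)$ of functions, continuous for $0<|\omega|<\sigma_0$, such that $H_r(-\omega)=\overline{H_r(\omega)}$ and $\sum_r|H_r|^2$ is bounded above and away from zero on $(0,\sigma]$ for each $\sigma<\sigma_0$. The symmetry says that real inputs have real outputs. A set $\Lambda\subset\bbR$ is a \emph{set of sampling} for $H$ and $\rB_\sigma$ if there are $A,B>0$ with
\[
A\|f\|^2\leq\sum_{\lambda\in\Lambda}\sum_{r=1}^N|H_r[f](\lambda)|^2\leq B\|f\|^2,\qquad f\in\rB_\sigma .
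\]
We call $\Lambda$ \emph{$q$-separated} if distinct points are at least $q$ apart, and \emph{separated} if this holds for some $q>0$. For such sets the upper bound follows from the Plancherel--P\'olya inequality $\sum_\lambda|g(\lambda)|^2\leq C(q,\sigma)\|g\|^2$, $g\in\rB_\sigma$. The lower density of $\Lambda$ is
\[
D^-(\Lambda)=\liminf_{R\to\infty}\ \inf_{t\in\bbR}\frac{\#(\Lambda\cap[t,t+R))}{R}.
\]

\begin{definition}
A real filter bank with $N$ channels has the \emph{Beurling property} if, for every $0<\sigma<\sigma_0$, every separated set with $D^-(\Lambda)>\sigma/(N\pi)$ is a set of sampling for $H$ and $\rB_\sigma$.
\end{definition}

No bank admits a smaller threshold. On a lattice of smaller density, $N+1$ frequencies of the band alias with one another, and only $N$ equations are available for them.

A \emph{Pick function} is a holomorphic map $\nu:\bbC_+\to\bbC_+$, where $\bbC_+$ is the open upper half-plane. A function is \emph{real rational} if it is a quotient of polynomials with real coefficients. Its degree is the larger of the two degrees, in lowest terms.

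\begin{definition}
A real filter bank $(H_1,H_2)$ is a \emph{Pick pair} if there are a Pick function $\nu$ and a fixed sign such that $H_2(\omega)=\pm\nu(\I\omega)H_1(\omega)$ for $0<\omega<\sigma_0$.
\end{definition}

We use the following classical facts.

\begin{itemize}
\item[(F1)] Every Pick function has the form
\[
\nu(s)=a+bs+\int_\bbR\Big(\frac1{t-s}-\frac{t}{1+t^2}\Big)\D\mu(t),
\]
with $a\in\bbR$, $b\geq0$, $\mu\geq0$ and $\int(1+t^2)^{-1}\D\mu<\infty$ \cite[Ch.~II]{Donoghue}. It is real rational exactly when $\mu$ has finite support. Consequently, $\nu(s)=O(|s|)$ as $s\to\infty$ nontangentially, and $\nu$ is a locally uniform limit of real rational Pick functions.

\item[(F2)] (Pick; see \cite[Ch.~I]{Garnett}.) Let $s_1,\ldots,s_n\in\bbC_+$ be distinct and $w_1,\ldots,w_n\in\bbC_+$. A Pick function with $\nu(s_l)=w_l$ exists if and only if the matrix $[(w_l-\bar w_k)/(s_l-\bar s_k)]$ is positive semidefinite. If this matrix is also singular, then $\nu$ is real rational of degree less than $n$.

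\item[(F3)] (Hamburger and Nevanlinna; see \cite[Thm.~3.2.1]{Akhiezer}.) Suppose that a Pick function has an asymptotic expansion $\nu(s)\sim bs+a-\sum_{k\geq0}m_ks^{-k-1}$ with real coefficients as $s\to\infty$ on the imaginary axis. Then the measure in (F1) has finite moments of all orders, and $\int t^k\D\mu=m_k$.

\item[(F4)] If $G\not\equiv0$ is entire of exponential type and polynomially bounded on $\bbR$, then $\int(1+x^2)^{-1}\log^-|G(x)|\D x<\infty$, where $\log^-t=\max\{0,-\log t\}$ \cite[Ch.~III]{Koosis}. Hence $\int_{-T}^T\log^-|G|=o(T^2)$.
\end{itemize}

For real $\theta$, the \emph{rotation}
\begin{equation}\label{rotation}
\nu\mapsto\frac{\nu\cos\theta-\sin\theta}{\cos\theta+\nu\sin\theta}
\end{equation}
preserves the Pick functions and the degree of real rational functions. A suitable rotation gives any real rational Pick function a pole at infinity.

\section{Nonuniform sampling with Pick pairs}\label{s:suff}

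Our sufficient condition is the following.

\begin{theorem}\label{t:suff}
Let $(H_1,H_2)$ be a Pick pair with Pick function $\nu$, let $m\geq1$, and suppose that $\nu$ is not real rational of degree less than $m$. Let $0<\sigma<\sigma_0$. If $\Lambda$ is separated and
\[
D^-(\Lambda)>\frac{\sigma}{2m\pi},
\]
then there are $A,B>0$ such that
\begin{equation}\label{frame}
A\|f\|^2\leq\sum_{\lambda\in\Lambda}\sum_{r=1}^2\sum_{k=0}^{m-1}\big|H_r[f]^{(k)}(\lambda)\big|^2\leq B\|f\|^2,\qquad f\in\rB_\sigma .
\end{equation}
For fixed $q,R>0$ and $D_0>\sigma/(2m\pi)$, the same bounds serve for all $q$-separated sets with at least $D_0R$ points in every interval $[t,t+R)$.
\end{theorem}

For $m=1$ the assumption on $\nu$ is void, so every Pick pair has the Beurling property. For larger $m$ it says that the $2m$ filters $(\I\omega)^kH_r(\omega)$ are linearly independent, which is clearly needed. The proof is given in \S\ref{ss:suffproof}.

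\subsection{Examples and a gap condition}\label{ss:examples}

Table~\ref{tab:examples} lists some Pick pairs with $H_1=1$. The first two rows are the classical cases mentioned in the introduction. The third shows, for instance, that the derivatives of orders $0,\frac12,1,\ldots,m-\frac12$ may be sampled on any separated set of lower density above $1/(2m)$ of the Nyquist rate.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
second channel & $\nu(s)$ & permitted $m$\\ \hline\hline
derivative & $s$ & $m=1$\\ \hline
Hilbert transform & $\I$ & all\\ \hline
fractional derivative $(\I\omega)^\alpha$, $0<\alpha<1$ & $s^\alpha$ & all\\ \hline
causal kernel $\int_0^\infty \E^{-tx}\D\mu(t)\in\mathrm{L}^1(0,\infty)$, $\mu\geq0$ & $-\int_0^\infty (t+s)^{-1}\D\mu(t)$ & $m\leq\#\operatorname{supp}\mu$\\ \hline
\end{tabular}
\caption{Pick pairs in which the first channel records $f$ itself.}\label{tab:examples}
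\end{table}

The class also has a physical description. Kwa\'snicki \cite[Thm.~1.7, Prop.~1.8]{Kwasnicki} showed that the multipliers $\I\omega\,\nu(\I\omega)$ are the Dirichlet-to-Neumann maps of possibly degenerate elliptic equations in a half-plane or strip, with coefficients depending only on depth. Up to a common factor, a Pick pair therefore records the tangential and normal derivatives of a potential at the surface of a layered medium. We shall not need this description.

In the weighted setting of \cite{AGH,Grochenig} we obtain the following.

\begin{corollary}\label{c:gap}
Let $H_1,H_2,m$ and $\sigma$ be as in Theorem~\ref{t:suff}. Let $\{x_n\}_{n\in\bbZ}$ be strictly increasing, and put $\mu_n=(x_{n+1}-x_{n-1})/2$. If
\[
\delta=\sup_{x\in\bbR}\inf_n|x-x_n|<\frac{m\pi}{\sigma},
\]
then \eqref{frame} holds for $\Lambda=\{x_n\}$ with the terms at $x_n$ multiplied by $\mu_n$. The bounds depend only on $H_1,H_2,m,\sigma$ and $\delta$. The constant $m\pi$ cannot be increased.
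\end{corollary}

\begin{proof}
The upper bound follows from Gr\"ochenig's estimate $\sum_n\mu_n|g(x_n)|^2\leq(1+2\delta\sigma/\pi)^2\|g\|^2$ for $g\in\rB_\sigma$ \cite{Grochenig}. Choose $q>0$ with $R=2\delta+8q<2m\pi/\sigma$, and take a maximal $3q$-separated subset of $\{x_n\}$. The closed intervals of radius $q$ about its points are disjoint. The weights in each of them add up to at least $q$, because the corresponding Voronoi cells cover its middle half.

Given $f$, select in each interval a point $x_n$ at which the inner double sum in \eqref{frame} is least. The selected points are $q$-separated and have gaps at most $R$. The weighted sum is at least $q$ times the unweighted sum over these points, so the uniform statement in Theorem~\ref{t:suff} applies with $D_0=1/R$. Lattices show that the constant is sharp.
\end{proof}

\subsection{Proof of Theorem \ref{t:suff}}\label{ss:suffproof}

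After changing the sign of $H_2$ if necessary, we have $H_2=ZH_1$ on $(0,\sigma_0)$, where $Z(\omega)=\nu(\I\omega)$ for $\Re\omega>0$. Set $Z(-\omega)=\overline{Z(\omega)}$ for $\omega>0$. The function
\[
S=\frac{1+\I Z}{1-\I Z}
\]
is holomorphic and satisfies $|S|<1$ in the right half-plane.

Let $G=f-\I g$ be a tempered function on $\bbR$, with $f$ and $g$ real, and let $\eta\geq0$. We call $G$ \emph{$\eta$-admissible} if
\[
\hat g=Z\hat f\ \text{ on }(\eta,\infty),\qquad\text{or equivalently}\qquad \widehat{\overline G}=S\hat G\ \text{ on }(\eta,\infty),
\]
in the sense of distributions. These functions form a real vector space, which is invariant under translations and contains the complex constants. We write $\jet G=(G,G',\ldots,G^{(m-1)})$.

We need four lemmas. The first is the geometric core of the argument. If $G$ is $L$-periodic and has no real zeros, let $w(G)$ be the increment of $\arg G$ over $[0,L]$.

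\begin{lemma}\label{l:winding}
If $G$ is an $L$-periodic, $\eta$-admissible trigonometric polynomial without real zeros, then $w(G)\geq-\eta L$.
\end{lemma}

\begin{proof}
Small uniform perturbations do not change $w(G)$, and only finitely many values of $\nu$ are involved. By (F1) it is enough to treat real rational Pick functions. We use induction on the degree, admitting real constants as the case of degree zero. Multiplication of $G$ by $\E^{\I\theta}$ preserves $w(G)$ and replaces $\nu$ by its rotation \eqref{rotation}.

If $\nu$ is a real constant, we may therefore assume that $\nu=0$. Then $g$ has its frequencies in $[-\eta,\eta]$. After adding a small constant we have $g\not\equiv0$, so $g$ has at most $\eta L/\pi$ zeros per period. Between consecutive zeros of $g$ the argument of $G$ changes by at most $\pi$. Hence $|w(G)|\leq\eta L$.

If $\nu$ has positive degree, we may assume that it has a pole at infinity. By (F1), $\nu(s)=bs+\nu_1(s)$, where $b>0$ and $\nu_1$ is a real constant or a real rational Pick function of lower degree. Put $g_1=g-bf'$. Then $G_1=f-\I g_1$ is $\eta$-admissible with respect to $\nu_1$. By adding small constants, first to $f$ and then to $g$, we arrange that the real zeros of $f$ are simple and that neither $g$ nor $g_1$ vanishes at them. At such a zero $(\arg G)'=f'/g$. Counting the crossings of the imaginary axis in one period gives
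\[
w(G)=\pi\sum_{f(x)=0}\operatorname{sign}(f'g)(x),\qquad w(G_1)=\pi\sum_{f(x)=0}\operatorname{sign}(f'g-bf'^2)(x).
\]
Thus $w(G)\geq w(G_1)\geq-\eta L$.
\end{proof}

Next we show that admissible functions of large enough bandwidth interpolate arbitrary data. The assumption on the degree of $\nu$ enters here.

\begin{lemma}\label{l:interp}
For every $q>0$ there are $W,C_1>0$, depending only on $q$, $m$ and $\nu$, with the following property. Let $X\subset\bbR$ be $L$-periodic and $q$-separated, and let $a:X\to\bbC^m$ be $L$-periodic. Then there is an $L$-periodic, $0$-admissible trigonometric polynomial $\Phi$, depending real-linearly on $a$, such that
\[
\jet\Phi=a\ \text{ on }X,\qquad |\Phi(z)|\leq C_1\E^{W|\Im z|}\max_X|a|,\quad z\in\bbC .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ consist of the functions $f-\I Z[f]$ with $f$ real and $\hat f\in C_c^\infty(\bbR\setminus\{0\})$. Put $E=\{x\in\bbR:|x|\geq q\}$ and consider the map
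\[
\mathcal V\to\bbC^m\oplus C_0(E,\bbC^m),\qquad \Phi\mapsto\big(\jet\Phi(0),\ (1+x^2)\,\jet\Phi|_E\big).
\]
We claim that the closure of its range contains $\bbC^m\oplus\{0\}$.

Suppose not. The Hahn--Banach theorem gives real polynomials $p_1,p_2$ of degree less than $m$, not both zero, and tempered distributions $u_1,u_2$ supported in $E$, such that
\[
\big(p_1(\partial)f+p_2(\partial)Z[f]\big)(0)=\big(u_1*f+u_2*Z[f]\big)(0)
\]
for all $f$ as above. By linearity this also holds for complex $f$. Let $\chi$ be smooth, zero near the origin and equal to one for $|\omega|\geq1$. Then
\begin{equation}\label{symbol}
\beta:=\chi\cdot\big(p_1(\I\omega)+p_2(\I\omega)Z\big)=\chi\,\hat u_1+\chi Z\,\hat u_2 .
\end{equation}
By (F1) and Cauchy's estimates, the $k$th derivatives of $\chi$, $\chi Z$ and $\beta$ are $O((1+|\omega|)^{m-k})$ for every $k$. The inverse Fourier transform of such a function is smooth away from the origin and decreases rapidly with all its derivatives. It is thus the sum of a Schwartz function and a distribution supported in $[-q/2,q/2]$. Since $u_1$ and $u_2$ vanish on $(-q,q)$, \eqref{symbol} shows that the inverse transform of $\beta$ is smooth at the origin too. Hence $\beta$ is a Schwartz function, and
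\begin{equation}\label{decay}
p_1(s)+p_2(s)\nu(s)=O(|s|^{-k})\quad\text{for every }k,\qquad s=\I\omega,\ \omega\to+\infty .
\end{equation}
It follows that $p_2\neq0$ and that $\nu$ has the same asymptotic expansion as $-p_1/p_2$. Apply (F3) and compare the coefficients of $s^{-k-1}$ in \eqref{decay}. This gives $\int t^kp_2(t)\D\mu(t)=0$ for all $k\geq0$, and so $\int p_2^2\D\mu=0$. Therefore $\mu$ has finite support and $\nu$ is rational. Now \eqref{decay} forces $\nu=-p_1/p_2$, contrary to the assumption on $\nu$. The claim follows.

Choose $\varepsilon>0$ with $\varepsilon\sum_{k\in\bbZ}(1+k^2q^2)^{-1}\leq1/2$. Applying the claim to a real basis of $\bbC^m$, we obtain a real-linear map $v\mapsto\Phi_v$ from $\bbC^m$ to $\mathcal V$ with
\[
|\jet\Phi_v(0)-v|\leq\varepsilon|v|,\qquad|\jet\Phi_v(x)|\leq\frac{\varepsilon|v|}{1+x^2},\quad x\in E.
\]
All the $\Phi_v$ have spectrum in one interval $[-W,W]$. For $L$-periodic $v:X\to\bbC^m$ let $\Phi=\sum_{x\in X}\Phi_{v(x)}(\cdot-x)$. This function is $0$-admissible and $L$-periodic, has spectrum in $[-W,W]$, and is bounded on $\bbR$ by a fixed multiple of $\max|v|$. The map $v\mapsto\jet\Phi|_X$ differs from the identity by at most $1/2$ in the maximum norm. It is therefore invertible, with inverse of norm at most $2$. The bound off the real line follows from the maximum principle.
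\end{proof}

For an $L$-periodic trigonometric polynomial $G\not\equiv0$ put
\[
J_G(y)=\frac1L\int_0^L\log|G(x-\I y)|\D x .
\]

\begin{lemma}\label{l:jensen}
Let $G\not\equiv0$ be an $L$-periodic, $\eta$-admissible trigonometric polynomial. If $\jet G$ vanishes at $n$ distinct points of $[0,L)$, then
\[
J_G(y)-J_G(0)\geq\Big(\frac{2\pi mn}{L}-\eta\Big)y,\qquad y>0.
\]
\end{lemma}

\begin{proof}
Call the points $x_1,\ldots,x_n$. Lemma~\ref{l:interp} provides a real space of $0$-admissible, $L$-periodic trigonometric polynomials which $\Phi\mapsto(\jet\Phi(x_k))_k$ maps isomorphically onto $\bbC^{mn}$. By continuity, the same is true with $x_k-\I\tau$ in place of $x_k$ for small $\tau>0$. So this space contains elements $\Phi_\tau$, tending to zero with $\tau$, such that $G+\Phi_\tau$ vanishes to order at least $m$ at each $x_k-\I\tau$.

Let $G_\tau=G+\Phi_\tau+c_\tau$, with a constant $|c_\tau|<\tau$ chosen so that $G_\tau$ has no real zeros. By Rouch\'e's theorem we can take $c_\tau$ so small that $G_\tau$ has at least $mn$ zeros per period in the strip $-2\tau<\Im z<0$. For $y>2\tau$, Jensen's formula and Lemma~\ref{l:winding} give
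\[
J_{G_\tau}(y)-J_{G_\tau}(0)=\frac{w(G_\tau)}{L}\,y+\frac{2\pi}{L}\sum_{\zeta}(y-|\Im\zeta|)\geq-\eta y+\frac{2\pi mn}{L}(y-2\tau).
\]
Here $\zeta$ runs over the zeros in one period of the strip $-y<\Im z<0$. Let $\tau\to0$, and use the continuity of the Mahler measure on polynomials of bounded degree.
\end{proof}

To pass from the line to the periodic case, we discretize the spectrum with an exponentially small error. The contour integral below is the one used for Gaussian sinc approximation in \cite{SchmeisserStenger}.

\begin{lemma}\label{l:period}
Let $u$ be a distribution with compact support in $(a,b)$, and let $\eta>0$ and $0<\varepsilon<1$. For large $T$ there are numbers $u_\omega$, indexed by $\omega\in(\pi/T)\bbZ\cap[a-\eta,b+\eta]$, such that $\sum_\omega|u_\omega|\leq T^{O(1)}$ and
\[
\Big|\langle u,\phi\rangle-\sum_\omega u_\omega\phi(\omega)\Big|\leq\E^{-\varepsilon\eta T/8}
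\]
for every $\phi$ which is holomorphic near the rectangle $[a-\eta,b+\eta]+\I[-\eta,\eta]$ and satisfies $|\phi(\zeta)|\leq\E^{(1-\varepsilon)T|\Im\zeta|}$ on it.
\end{lemma}

\begin{proof}
Put $\gamma=\varepsilon T/\eta$ and $K(t)=\E^{-\gamma t^2}\sin(Tt)/(Tt)$. Inside the given rectangle take a rectangular contour with horizontal sides on $\Im\zeta=\pm\eta/4$. Let its vertical sides pass through zeros of $\cos T\zeta$ lying within $\pi/T$ of $a-\eta$ and $b+\eta$. For complex $\xi$ within $1/T$ of $[a,b]$, the residue theorem gives
\begin{equation}\label{residue}
\phi(\xi)-\sum_\omega\phi(\omega)K(\xi-\omega)=\frac{\sin T\xi}{2\pi\I}\oint\frac{\phi(\zeta)\,\E^{-\gamma(\zeta-\xi)^2}}{(\zeta-\xi)\sin T\zeta}\D\zeta ,
\end{equation}
the sum being over the enclosed points of $(\pi/T)\bbZ$.

For large $T$ we have $|\sin T\zeta|\geq\E^{T|\Im\zeta|}/3$ and $|\zeta-\xi|\geq\eta/8$ on the contour. On the horizontal sides, $|\phi(\zeta)/\sin T\zeta|\leq3\E^{-\varepsilon\eta T/4}$ and the Gaussian is $O(\E^{\varepsilon\eta T/16})$. On the vertical sides, $|\phi(\zeta)/\sin T\zeta|\leq3$ and $|\Re(\zeta-\xi)|\geq\eta/2$, so the Gaussian is $O(\E^{-3\varepsilon\eta T/16})$. Thus \eqref{residue} is $O(\E^{-3\varepsilon\eta T/16})$. By Cauchy's estimates, its $k$th derivative on $[a,b]$ obeys the same bound with an extra factor $T^k$.

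Set $u_\omega=\langle u,K(\cdot-\omega)\rangle$ for the enclosed points and $u_\omega=0$ for the others. Since $u$ has finite order, the error estimate follows. Finally, $K$ is bounded uniformly in $T$ on the strip $|\Im t|\leq1/T$, so Cauchy's estimates also give $|u_\omega|\leq T^{O(1)}$.
\end{proof}

These lemmas bound the density of the real zeros of an admissible function by half of what its exponential type alone would allow.

\begin{proposition}\label{p:unique}
Let $G\not\equiv0$ be $0$-admissible, with $\hat G$ a distribution supported in $[-\sigma,\sigma]$. If $\jet G$ vanishes on a separated set $\Gamma\subset\bbR$, then
\[
D:=\liminf_{R\to\infty}\frac{\#(\Gamma\cap[-R,R])}{2R}\leq\frac{\sigma}{2m\pi}.
\]
\end{proposition}

\begin{proof}
Let $\Gamma$ be $q$-separated with $q\leq1$, and take $W$ and $C_1$ from Lemma~\ref{l:interp} for the separation $q/20$. Then fix $0<\eta<\sigma/10$ and $0<\varepsilon<1$. Let $T$ be a large integer and $I=[-(1-\varepsilon)T,(1-\varepsilon)T]$. All $O$ and $o$ terms refer to $T\to\infty$.

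\emph{Step 1: a periodic approximation.} Let $\chi$ be real and smooth, zero on $(-\infty,3\eta]$ and one on $[4\eta,\infty)$. Put $u=\chi\hat G/(2\pi)$ and $v=(1-\chi(\omega)-\chi(-\omega))\hat G/(2\pi)$. Admissibility gives
\[
G(x)=\langle v,\E^{\I x\omega}\rangle+\langle u,\E^{\I x\omega}\rangle+\overline{\langle u,S(\omega)\E^{\I x\omega}\rangle},\qquad x\in\bbR .
\]
Apply Lemma~\ref{l:period} to $v$ on $(-5\eta,5\eta)$ and to $u$ on $(2\eta,\sigma+\eta)$. The second rectangle lies in the right half-plane, where $|S|<1$. Define
\[
P(x)=\sum_\omega v_\omega\E^{\I\omega x}+\sum_\omega u_\omega\E^{\I\omega x}+\sum_\omega\overline{u_\omega S(\omega)}\,\E^{-\I\omega x}.
\]
This trigonometric polynomial is $2T$-periodic and $6\eta$-admissible. Differentiation in $x$ only introduces bounded factors $(\I\omega)^k$ in the test functions. So, with $c=\varepsilon\eta/9$ and $\rho=\E^{-cT}$, we have for large $T$
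\begin{equation}\label{approx}
|\jet P-\jet G|\leq\rho\ \text{ on }I,\qquad|P(z)|\leq T^{O(1)}\E^{(\sigma+2\eta)|\Im z|},\quad z\in\bbC .
\end{equation}

\emph{Step 2: restoring the zeros.} For an integer $-T\leq k<T$, the points of $[k+\frac14,k+\frac34]$ that lie within $q/20$ of $\Gamma$ have measure at most $\frac q{10}(\frac1{2q}+2)\leq\frac14$. Hence this interval contains a point $t_k$, at distance at least $q/20$ from $\Gamma$, with
\begin{equation}\label{tk}
\log^-|G(t_k)|\leq4\int_k^{k+1}\log^-|G| .
\end{equation}
The $2T$-periodic extension of $(\Gamma\cap I)\cup\{t_k\}$ is $q/20$-separated. Use Lemma~\ref{l:interp} to find $\Phi$ with
\[
\jet\Phi=-\jet P\ \text{ on }\Gamma\cap I,\qquad\jet\Phi(t_k)=(\rho\,\E^{\I\arg P(t_k)},0,\ldots,0),
\]
where $\arg0=0$. By \eqref{approx} these data have size at most $\rho$, so $|\Phi(z)|\leq C_1\rho\,\E^{W|\Im z|}$.

The polynomial $F=P+\Phi$ is $6\eta$-admissible, and $\jet F=0$ on $\Gamma\cap I$. Moreover $|F(t_k)|=|P(t_k)|+\rho$. This is at least $\rho$ for every $k$, and at least $|G(t_k)|$ when $t_k\in I$.

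\emph{Step 3: a lower bound for $J_F(0)$.} Choose $1\leq M\leq T^{O(1)}$ with $|F|\leq M$ for $|\Im z|\leq3$. There is an absolute constant $C_2$ such that
\begin{equation}\label{local}
\int_k^{k+1}\log\frac{M}{|F(x)|}\D x\leq C_2\log\frac{M}{|F(t_k)|}.
\end{equation}
Indeed, in the disc $|z-t_k|<3$ the function $\log(M/|F|)$ is a nonnegative harmonic function plus a sum of Green functions. Harnack's inequality deals with the harmonic part, and with every Green function whose pole is at distance at least $2$ from $t_k$. Each of the other Green functions is at least $\log(3/2)$ at $t_k$, and its integral over $[k,k+1]$ is bounded by an absolute constant.

Sum \eqref{local} over $k$. At most $2\varepsilon T+2$ of the points $t_k$ lie outside $I$, and at these $\log^-|F(t_k)|\leq cT$. For the others we use \eqref{tk} and (F4). The result is
\[
J_F(0)\geq-C_2\,\varepsilon cT-o(T).
\]

\emph{Step 4: conclusion.} Take $y=cT/W$. Then $|\Phi(x-\I y)|\leq C_1$, so \eqref{approx} gives $J_F(y)\leq(\sigma+2\eta)y+O(\log T)$. Lemma~\ref{l:jensen} now yields
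\[
\Big(\frac{\pi m\,\#(\Gamma\cap I)}{T}-6\eta\Big)y\leq(\sigma+2\eta)y+C_2W\varepsilon y+o(T).
\]
Divide by $y$ and let $T\to\infty$ to obtain
\[
2\pi m(1-\varepsilon)D\leq\sigma+8\eta+C_2W\varepsilon .
\]
Neither $C_2$ nor $W$ depends on $\varepsilon$ or $\eta$, so we may let both tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:suff}]
Every set in the theorem belongs to one of the classes described by $q$, $R$ and $D_0$. It is therefore enough to prove a uniform lower bound on such a class. Since the filters are real, the sum in \eqref{frame} is the sum of the corresponding sums for $\Re f$ and $\Im f$, and we may assume that $f$ is real. Then $G=H_1[f]-\I H_2[f]$ is a $0$-admissible element of $\rB_\sigma$ with norm comparable to $\|f\|$, and the sum equals $\sum_\lambda|\jet G(\lambda)|^2$.

If there is no uniform lower bound, we find sets $\Lambda_n$ in the class and $0$-admissible $G_n\in\rB_\sigma$ with
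\[
\|G_n\|=1,\qquad\sum_{\lambda\in\Lambda_n}|\jet G_n(\lambda)|^2\leq\frac1n .
\]
There is a real $t=t_n$ for which
\begin{equation}\label{centre}
\int_\bbR\frac{|G_n(x)|^2}{1+(x-t)^2}\D x+n\sum_{\lambda\in\Lambda_n}\frac{|\jet G_n(\lambda)|^2}{1+(\lambda-t)^2}<3\pi|G_n(t)|^2 ,
\end{equation}
because the integrals of the two sides with respect to $t$ are at most $2\pi$ and exactly $3\pi$.

Put $F_n=G_n(t_n+\cdot)/|G_n(t_n)|$. Then $|F_n(0)|=1$ and $\int(1+x^2)^{-1}|F_n|^2\D x\leq3\pi$. We have $F_n=F_n*\psi$ for a fixed $\psi$ with $\hat\psi\in C_c^\infty(\bbR)$. By the Cauchy--Schwarz inequality, $|F_n(z)|\leq C(1+|z|)$ on every horizontal strip, uniformly in $n$. A subsequence thus converges, locally uniformly and as tempered distributions, to a $0$-admissible function $G$ with spectrum in $[-\sigma,\sigma]$ and $|G(0)|=1$.

Along a further subsequence, the sets $\Lambda_n-t_n$ converge locally to a $q$-separated set $\Gamma$. It has at least $2kD_0R$ points in $[-kR,kR]$ for each integer $k\geq1$. The second term in \eqref{centre} shows that $\jet G=0$ on $\Gamma$. Since $D_0>\sigma/(2m\pi)$, this contradicts Proposition~\ref{p:unique}.
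\end{proof}

\section{The characterization for two channels}\label{s:nec}

We now show that there are no other pairs.

\begin{theorem}\label{t:char}
A real filter bank $(H_1,H_2)$ has the Beurling property if and only if it is a Pick pair.
\end{theorem}

The proof is in \S\ref{ss:necproof}. The criterion is easy to apply.

\begin{corollary}\label{c:examples}
For any $\sigma_0$, the following hold.
\begin{itemize}
\item[(a)] Let $U,V$ be coprime real polynomials, not both constant. The pair of measurements $U(\partial)f$, $V(\partial)f$ has the Beurling property if and only if the zeros of $U$ and $V$ are real, simple and interlacing.
\item[(b)] For $\alpha>0$, the pair $(1,(\I\omega)^\alpha)$ has the Beurling property if and only if $\alpha\leq1$.
\item[(c)] Let a real filter bank $(H_1,H_2)$ be real-analytic on $(0,\sigma_0)$ and not a Pick pair. Then there are arbitrarily small $\sigma$ for which some separated set with $D^-(\Lambda)>\sigma/(2\pi)$ is not a set of sampling.
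\end{itemize}
\end{corollary}

\begin{proof}
A holomorphic function on $\bbC_+$ is determined by its values on a segment of the imaginary axis. In (a) the condition is therefore that $V/U$ or $-V/U$ be a Pick function, and by (F1) this is equivalent to interlacing. In (b), the argument of $s^\alpha$ ranges over $(0,\pi\alpha)$. For (c), apply the theorem with $\sigma_0$ replaced by any smaller number.
\end{proof}

A pure delay, $\E^{-\I\tau\omega}$ with $\tau\neq0$, does not form a Pick pair with the identity. This reflects the possibility that different bunches overlap. In \cite{AGH} each bunch is confined to its own Voronoi cell.

\subsection{Proof of Theorem \ref{t:char}}\label{ss:necproof}

We test the Beurling property on periodic sets, by means of a standard observation.

\begin{lemma}\label{l:test}
Let $\phi\not\equiv0$ be a trigonometric polynomial whose frequencies lie in $(-\sigma,\sigma)$ and are points of continuity of the filters. If all $H_r[\phi]$ vanish on a separated set $\Lambda$, then $\Lambda$ is not a set of sampling for $H$ and $\rB_\sigma$.
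\end{lemma}

\begin{proof}
Take $0\neq\psi\in\rB_1$ and put $\psi_\varepsilon(x)=\sqrt\varepsilon\,\psi(\varepsilon x)$. For small $\varepsilon$, the function $\psi_\varepsilon\phi$ lies in $\rB_\sigma$ and has a positive norm independent of $\varepsilon$. By continuity, $\|H_r[\psi_\varepsilon\phi]-\psi_\varepsilon H_r[\phi]\|\to0$. The Plancherel--P\'olya inequality shows that the samples of $H_r[\psi_\varepsilon\phi]$ on $\Lambda$ tend to zero in $\ell^2$.
\end{proof}

Fix $h>0$ and $n\geq1$, and put $\omega_l=(l-\frac12)h$ and $L=2\pi/h$. Let $\cT_n$ be the space of real trigonometric polynomials with frequencies $\pm\omega_1,\ldots,\pm\omega_n$. Its elements satisfy $\phi(x+L)=-\phi(x)$. Define
\[
\Theta_n(s)=\prod_{l=1}^n(s^2+\omega_l^2),\qquad\cA=\bbR[s]/(\Theta_n).
\]
An element $U\in\cA$ is specified by its values $U_l=U(\I\omega_l)$, $1\leq l\leq n$, which are arbitrary complex numbers. We identify $U$ with the functional $\phi\mapsto(U(\partial)\phi)(0)$, so that $\cA$ is the dual of $\cT_n$. The element $\E^{xs}U$ then evaluates $U(\partial)\phi$ at $x$.

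In the exterior algebra of $\cA$ write $e_p=1\wedge s\wedge\cdots\wedge s^{p-1}$. For $U,V\in\cA$ and $x\in\bbR^n$, define the real number $\Delta_{U,V}(x)$ by
\[
\bigwedge_{k=1}^n\big(\E^{x_ks}U\wedge\E^{x_ks}V\big)=\Delta_{U,V}(x)\,e_{2n}.
\]
Up to a fixed nonzero factor, this is the determinant of the values of these $2n$ elements at the points $\pm\I\omega_l$. It is zero exactly when $U(\partial)\phi$ and $V(\partial)\phi$ vanish at all the $x_k$ for some nonzero $\phi\in\cT_n$. It is symmetric in $x_1,\ldots,x_n$ and is unchanged by a rotation of the pair $(U,V)$. If $U$ and $V$ are both multiplied by $Q\in\cA$, it is multiplied by $\prod_l|Q_l|^2$.

We write $\xi\doteq\xi'$ if $\xi$ is a positive multiple of $\xi'$. Taking divided differences, we find
\begin{equation}\label{cluster}
\lim_{x_1,\ldots,x_p\to0}\ \prod_{1\leq j<k\leq p}(x_k-x_j)^{-2}\ \bigwedge_{k=1}^p\big(\E^{x_ks}U\wedge\E^{x_ks}V\big)\ \doteq\ \bigwedge_{k=0}^{p-1}\big(s^kU\wedge s^kV\big).
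\end{equation}

Let $\cX$ be the set of $x\in\bbR^n$ with distinct coordinates and $\max x_k-\min x_k<L$. Call $Z\in\cA$ \emph{regular} if $\Im Z_l>0$ for all $l$ and $\Delta_{1,Z}$ has no zero on $\cX$. Put
\[
\Pi_n(Z)=\Big[\frac{Z_l-\overline{Z_k}}{\I(\omega_l+\omega_k)}\Big]_{l,k=1}^n .
\]

\begin{lemma}\label{l:sign}
The number $\Delta_{1,Z}(x)$ has the same sign for all regular $Z$ and all $x\in\cX$. Moreover, $\det\Pi_n(Z)\geq0$ for regular $Z$.
\end{lemma}

\begin{proof}
Let $Y\in\cA$ have $Y_l=\I$ for all $l$. It is regular, because $\phi-\I Y(\partial)\phi$ is twice the positive-frequency part of $\phi$, and so has fewer than $n$ zeros per period unless $\phi=0$.

Let $Z$ be regular. The part of $\cX$ where $x_1<\cdots<x_n$ is convex, so by symmetry $\Delta_{1,Z}$ has constant sign on $\cX$. We compute this sign at $x_k=kL/n$. There the frequencies $\omega_l$ and $\omega_l-nh=-\omega_{n+1-l}$ alias. A discrete Fourier transform splits the matrix of values into $2\times2$ blocks, and gives
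\[
\frac{\Delta_{1,Z}(x)}{\Delta_{1,Y}(x)}=\prod_{l=1}^n\frac{Z_l-\overline{Z_{n+1-l}}}{2\I}.
\]
Each factor has positive real part, and the factors with indices $l$ and $n+1-l$ are conjugate. The product is therefore positive, which proves the first assertion.

Now let all the $x_k$ tend to zero. By \eqref{cluster}, the normalized limit of $\Delta_{1,Z}$ is a fixed multiple of the determinant of the map which sends complex polynomials $p_1,p_2$ of degree less than $n$ to the values of $p_1+p_2Z$ at the points $s_l=\I\omega_l$ and $\bar s_l$. Use the values of $p_1+p_2Z$ and of $p_2$ at the $\bar s_k$ as coordinates; this change of coordinates has determinant independent of $Z$. When the first group of coordinates vanishes, Lagrange interpolation with $Q(s)=\prod_k(s-\bar s_k)$ gives
\[
(p_1+p_2Z)(s_l)=Q(s_l)\sum_{k=1}^n\frac{Z_l-\overline{Z_k}}{s_l-\bar s_k}\,\frac{p_2(\bar s_k)}{Q'(\bar s_k)} .
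\]
The limit is thus $\det\Pi_n(Z)$ times a nonzero factor independent of $Z$. The Cauchy matrix $\Pi_n(Y)=[2/(\omega_l+\omega_k)]$ is positive definite. Hence the positive quotient $\Delta_{1,Z}/\Delta_{1,Y}$ tends to $\det\Pi_n(Z)/\det\Pi_n(Y)$, and the second assertion follows.
\end{proof}

Nonnegative leading minors do not make a matrix positive semidefinite. To handle singular minors we let the points merge one at a time.

\begin{lemma}\label{l:degenerate}
Let $Z$ be regular, and let $\nu$ be a real rational Pick function of degree $d\leq n-2$ with $Z_l=\nu(\I\omega_l)$ for $l<n$. Then $Z_n=\nu(\I\omega_n)$.
\end{lemma}

\begin{proof}
The rotations \eqref{rotation} preserve regularity, so we may assume that $\nu$ has a pole at infinity. Write $\nu=V/U$ in lowest terms, where $U$ is monic of degree $d-1$ and $V$ has degree $d$ and leading coefficient $b>0$. The zeros of $U$ are real, so $U$ is invertible in $\cA$.

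Now $(U(\I\omega),V(\I\omega))$ is a Pick pair. An $L$-periodic set with $n$ points per period has density $nh/(2\pi)$. Theorem~\ref{t:suff} and Lemma~\ref{l:test}, with $\omega_n<\sigma<nh$, therefore show that $\nu$ is regular. Put $\tilde V=UZ$. By Lemma~\ref{l:sign}, $\Delta_{U,V}$ and $\Delta_{U,\tilde V}$ have the same constant sign on $\cX$.

Suppose that $Z_n\neq\nu(\I\omega_n)$. Then $\tilde V=V+\Theta\ell$, where $\Theta=\Theta_{n-1}$ and $\ell(\I\omega_n)\neq0$. We show that the two signs are opposite.

For $k\geq d$, the coefficients of $s^k$ in the power series $\E^{xs}U(s)$ and $\E^{xs}V(s)$ are, as $x\to0$,
\[
\frac{x^{k-d+1}}{(k-d+1)!}\,(1+O(x))\qquad\text{and}\qquad\frac{b\,x^{k-d}}{(k-d)!}\,(1+O(x)).
\]
For $2d\leq p\leq2n-2$ and $r=p-d+1$, it follows that
\begin{equation}\label{onepoint}
\lim_{x\to0}x^{-2r}\,e_p\wedge\E^{xs}U\wedge\E^{xs}V=b\Big(\frac1{(r!)^2}-\frac1{(r-1)!\,(r+1)!}\Big)e_{p+2}\doteq e_{p+2}.
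\end{equation}
Since $U$ and $V$ are coprime, the polynomials $s^kU,s^kV$ with $k<d$ are a basis of the polynomials of degree less than $2d$. Thus
\[
\bigwedge_{k=0}^{d-1}(s^kU\wedge s^kV)=\kappa\,e_{2d},\qquad\kappa\neq0 .
\]
First let $x_1,\ldots,x_d\to0$ as in \eqref{cluster}. Then let $x_{d+1},\ldots,x_n$ tend to zero in turn, as in \eqref{onepoint}. All the normalizing factors are positive, so $\Delta_{U,V}$ has the sign of $\kappa$.

For $\Delta_{U,\tilde V}$ we begin with $d+2$ points, which produce $\Xi=\bigwedge_{k=0}^{d+1}(s^kU\wedge s^k\tilde V)$. By adding multiples of other factors, we may replace $s^{d+1}U$ and then $s^dU$ by
\[
b^{-1}s(VU-U\tilde V)=-b^{-1}U\ell\,s\Theta\qquad\text{and}\qquad b^{-1}(VU-U\tilde V)=-b^{-1}U\ell\,\Theta ,
\]
respectively. The ideal generated by $\Theta$ has basis $\Theta,s\Theta$, and multiplication by $-b^{-1}U\ell$ acts on it with determinant $b^{-2}|(U\ell)(\I\omega_n)|^2>0$. Up to a positive multiple, these two factors may thus be replaced by $s\Theta$ and $\Theta$. In their presence, $\tilde V$ may be replaced by $V$ in every other factor. Consequently
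\[
\Xi\doteq\kappa\,e_{2d}\wedge\Theta\wedge s^{2d}\wedge s\Theta\wedge s^{2d+1}=-\kappa\,e_{2d+2}\wedge\Theta\wedge s\Theta .
\]
For the same reason, $\tilde V$ may be replaced by $V$ at the remaining $n-d-2$ points. Let these tend to zero in turn and apply \eqref{onepoint}. We arrive at a positive multiple of $-\kappa\,e_{2n-2}\wedge\Theta\wedge s\Theta=-\kappa\,e_{2n}$. So $\Delta_{U,\tilde V}$ has the sign of $-\kappa$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:char}]
One implication is the case $m=1$ of Theorem~\ref{t:suff}. Assume the Beurling property. Let $h$ and $n$ satisfy $\omega_n<\sigma_0$, and choose $\omega_n<\sigma<\min\{nh,\sigma_0\}$. For $x\in\cX$, the set $\{x_1,\ldots,x_n\}+L\bbZ$ is separated and has density $nh/(2\pi)>\sigma/(2\pi)$. By Lemma~\ref{l:test}, no nonzero $\phi\in\cT_n$ has both outputs equal to zero at all the $x_k$.

For $n=1$ this says that $\Im(H_2\overline{H_1})$ has no zero on $(0,\sigma_0)$. After a change of sign, $Z=H_2/H_1$ is a continuous map from $(0,\sigma_0)$ to $\bbC_+$. For general $n$ it says that the element of $\cA$ with values $Z_l=Z(\omega_l)$ is regular.

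Fix $h$. We prove by induction that $\Pi_n(Z)$ is positive semidefinite as long as $\omega_n<\sigma_0$. This is clear for $n=1$. If $\Pi_{n-1}(Z)$ is positive definite, it follows from $\det\Pi_n(Z)\geq0$. If $\Pi_{n-1}(Z)$ is semidefinite and singular, (F2) gives a real rational Pick function of degree at most $n-2$ which takes the first $n-1$ values. By Lemma~\ref{l:degenerate} it takes the last value as well, and (F2) completes the induction.

For each small $h$, (F2) now provides a Pick function $\nu_h$ with $\nu_h(\I\omega_l)=Z(\omega_l)$ whenever $\omega_l<\min\{\sigma_0,1/h\}$. By Montel's theorem, the functions $(1+\I\nu_h)/(1-\I\nu_h)$ converge locally uniformly on $\bbC_+$ along a sequence $h\to0$. As $Z$ is continuous, the limit takes the value $(1+\I Z(\omega))/(1-\I Z(\omega))$ at $\I\omega$ for every $0<\omega<\sigma_0$. These values have modulus less than one, so by the maximum principle the limit maps $\bbC_+$ into the open unit disc. Transforming back, we obtain a Pick function $\nu$ with $\nu(\I\omega)=Z(\omega)$ on $(0,\sigma_0)$.
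\end{proof}

\subsection{A pair with no gain in density}

Theorem~\ref{t:char} does not say by how much the threshold rises for other pairs. For $(1,(\I\omega)^3)$ it rises as far as it can. Every lattice of density at least $\sigma/(2\pi)$ is a set of sampling for this pair, since at most two frequencies alias and $\omega^3$ is strictly increasing. Nonuniform sets behave very differently.

\begin{proposition}\label{p:third}
For all $\sigma,\varepsilon>0$ there is a separated periodic set of density greater than $(1-\varepsilon)\sigma/\pi$ which is not a set of sampling for $(1,(\I\omega)^3)$ and $\rB_\sigma$.
\end{proposition}

\begin{proof}
For $n\geq1$ let $\phi(x)=\sum_{|l|\leq n}c_l\E^{\I lx}$, where $c_0=1$, $c_{-l}=c_l$ and
\[
c_{l+1}=-\frac{n^3-l^3}{n^3+(l+1)^3}\,c_l,\qquad0\leq l<n.
\]
Then $\phi$ is real and even, and a comparison of Fourier coefficients gives
\begin{equation}\label{ode}
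\sin(x/2)\,\phi'''(x)=-n^3\cos(x/2)\,\phi(x).
\end{equation}
Every zero of $\phi$ in $(0,2\pi)$ is therefore a zero of $\phi'''$. We show that $\phi$ has at least $(1-o(1))n$ distinct zeros in $(0,\pi)$ as $n\to\infty$. By symmetry, the common zeros then have density at least $(1-o(1))n/\pi$. A dilation which puts the top frequency just below $\sigma$, together with Lemma~\ref{l:test}, completes the proof.

By \eqref{ode} and evenness, $\phi(0)=\phi'(0)=0$. On $(0,\pi)$ we have $(2\phi\phi''-\phi'^2)'=2\phi\phi'''\leq0$, and hence
\begin{equation}\label{energy}
2\phi\phi''\leq\phi'^2\quad\text{on }(0,\pi).
\end{equation}
Let $x_0$ range over a compact subinterval of $(0,\pi)$, and put $a(x_0)=n\cot^{1/3}(x_0/2)$. Normalize the function $t\mapsto\phi(x_0+t/a(x_0))$ so that its value and first two derivatives at $t=0$ form a unit vector. By \eqref{ode}, every sequence of these functions with $n\to\infty$ has a subsequence which converges locally in $C^2$ to a nonzero solution of $v'''=-v$, that is, to
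\[
v(t)=b_1\E^{-t}+b_2\E^{t/2}\cos(\sqrt3\,t/2+\theta).
\]
By \eqref{energy}, $2vv''\leq v'^2$ on $\bbR$. Letting $t\to-\infty$ shows that $b_1=0$, so $v$ changes sign at intervals of $2\pi/\sqrt3$.

It follows that, uniformly in $x_0$, there is a zero of $\phi$ to the right of $x_0$ within distance $(1+o(1))\,2\pi/(\sqrt3\,a(x_0))$. Exhausting $(0,\pi)$ by compact intervals, we find that the number of zeros is at least
\[
(1-o(1))\,\frac{\sqrt3\,n}{2\pi}\int_0^\pi\cot^{1/3}(x/2)\D x=(1-o(1))\,n ,
\]
since the integral equals $2\pi/\sqrt3$.
\end{proof}

\section{Conclusions}

For two real filters in one variable, the halved rate of Papoulis' theorem is the density threshold on separated sets, at all bandwidths, exactly when the filters form a Pick pair. Sampling a function with its derivative is one member of this family, most of whose members are nonlocal. Stability on lattices is no guide to membership, as the third derivative shows.

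Several parts of the question raised in \cite{AGH} remain open. Theorem~\ref{t:suff} gives banks with the Beurling property for every even number of channels, but we have no classification for three or more channels, or for complex filters. The proof of necessity uses all bandwidths below $\sigma_0$ and sets with arbitrarily tight clusters. It therefore does not decide which pairs work at a single bandwidth, or under the gap condition of Corollary~\ref{c:gap} alone. Finally, explicit lower frame bounds for Pick pairs, like those of \cite{AGH,Grochenig}, would be valuable for reconstruction.

\end{document}
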